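\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\Dh}{\widehat{D}}
\newcommand{\Opt}{\textsc{Opt}}
\newcommand{\Rev}{\textsc{Rev}}
\newcommand{\Rob}{\textsc{Rob}}
\newcommand{\Seq}{\textsc{Seq}}
\newcommand{\Onl}{\textsc{Onl}}
\newcommand{\Sing}{\textsc{Single}}
\newcommand{\Core}{\textsc{Core}}

\title{Strong Revenue Monotonicity in Multi Parameter Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller designs an auction for one prior, and the bidders come from a stochastically higher one. Devanur, Huang, and Psomas showed that Myerson's auction then loses no revenue in single parameter matroid settings. They asked whether an approximate version of this \emph{strong revenue monotonicity} holds for multi parameter bidders.

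We answer this question for finitely supported product priors, with the optimal Bayesian revenue as the benchmark. Valuations are monotone and subadditive across a bidder's parameters, and each parameter on its own is single dimensional. Items may be complements. From the lower prior alone, we construct one dominant strategy mechanism that earns a constant fraction of the benchmark on every dominating product prior. We do so for combinatorial auctions with bidders who are subadditive over independent items, and for matroid constraints on the set of bidders served. Both results rest on a general theorem: every sequential mechanism can be made strongly monotone at a constant loss.

For arbitrary feasibility constraints that allow bidders to be excluded, the worst-case loss with $n$ bidders is $\Theta(\log n)$. The lower bound holds in combinatorial auctions with complements, even for mechanisms that are only Bayesian incentive compatible on the dominating priors.
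\end{abstract}

\section{Introduction}

A seller rarely knows the distribution of her bidders' values, but she often knows a lower bound on it. She may have shaded an empirical estimate, or her data may come from bidders with lower incomes than today's. She would like to design an auction for the lower bound $\Dh$ and be sure that stronger bidders will not hurt her.

\paragraph{Strong Revenue Monotonicity}
Devanur, Huang, and Psomas \cite{DHP} needed this guarantee to learn auctions from side information. They proved that in single parameter matroid settings, Myerson's auction \cite{Myerson} for $\Dh$ earns at least $\Opt(\Dh)$ on every dominating product prior $D$. The property later led to nearly tight sample complexity bounds \cite{GHZ,GHTZ}. It says more than \emph{weak} monotonicity, $\Opt(D)\ge\Opt(\Dh)$, which lets the seller redesign the auction once she knows $D$.

\paragraph{Multiple Parameters}
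With two items even the weak property fails \cite{HR}. Devanur et al.\ therefore asked whether approximate versions hold in multi parameter problems \cite[Section 3.4]{DHP}. This paper is about the strong version: \emph{what fraction of $\Opt(\Dh)$ can a single mechanism guarantee on all product priors that dominate $\Dh$?}

An optimal mechanism for $\Dh$ can guarantee an arbitrarily small fraction, even for one unit-demand bidder (Section~\ref{sec:ext}). We show that a different mechanism guarantees a constant fraction in subadditive combinatorial auctions. The same is true in the multi parameter analogue of the matroid setting of \cite{DHP}, where we also allow complements. Under general feasibility constraints with exclusion, the best fraction is of order $1/\log n$ in the worst case. Throughout, priors have finite support, valuations satisfy Definition~\ref{def:val}, and $\Opt$ is the optimal Bayesian incentive compatible revenue.

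\paragraph{Techniques}
A stronger bidder can do harm in two ways. She may take resources meant for others, and she may switch to a cheaper option.

We handle the first by visiting bidders in order and charging each at least the opportunity cost of what she takes. This leaves a single bidder problem with arbitrary production costs. Costs destroy the subadditivity of her utility, on which the usual concentration arguments for entry fees rely. We use the van den Berg--Kesten--Reimer inequality in their place. It shows that an entry fee accounts for the contribution of all her parameters but one.

The remaining parameter is single dimensional, so raising it alone cannot lower her payment. After a discount, the other parameters can draw her to a much cheaper option only if they give her substantial utility. If that happens often, a fixed entry fee earns enough. A lottery between the discounted menu and the fee covers both cases without knowledge of $D$.

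For the lower bound, we observe that a dominating prior can reveal some bidders' parameters to their competitors. In our instance this knowledge lets each high type profitably imitate the type one level below. The resulting information rents add up over $\Theta(\log n)$ levels.

\paragraph{Extensions}
The constant factor guarantees allow some correlation between bidders. Independence within a bidder cannot be dropped. Section~\ref{sec:ext} gives the details.

\subsection{Other Related Work}

\paragraph{Revenue Monotonicity}
Chen et al.\ \cite{CHMY} showed that exact strong monotonicity fails for single parameter bidders beyond matroids, and proved an approximate version for nearby priors. For one additive bidder, a constant factor strong version follows from Babaioff et al.\ \cite{BILW}, because item prices and a bundle price both have monotone revenue. Rubinstein and Weinberg \cite{RW} proved weak monotonicity within a factor $338$ for one subadditive bidder.

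The closest work is by Yao \cite{Yao18}. For many XOS bidders he showed that some dominant strategy mechanism earns $\Opt(\Dh)/1448$ on $D$. For subadditive bidders his factor is $O(\log m)$. Part of his proof already runs an entry fee mechanism designed for $\Dh$ on $D$. The other part uses a mechanism designed for $D$.

\paragraph{Approximately Optimal Mechanisms}
Sequential mechanisms give constant approximations for unit-demand bidders \cite{CHMS} and XOS bidders \cite{CZ}, and an $O(\log\log m)$ approximation for subadditive bidders \cite{DKL}. These guarantees concern a known prior. We borrow several ideas from this literature: the core--tail decomposition \cite{LY,BILW,CDW,CZ}, entry fees \cite{Yao15,CZ}, the ex ante relaxation \cite{Alaei}, and the price discounting argument attributed to Nisan (see \cite{RW}). Charging a fee on top of production costs appears in \cite{MS}. Backward induction gives strong monotonicity for the prophet inequality problem \cite{GHTZ}. Yao \cite{Yao17} showed that Bayesian mechanisms can earn strictly more than dominant strategy ones with independent values.

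\subsection{Future Directions}
Our positive results also hold against the smaller dominant strategy benchmark used in \cite{DHP}. Our lower bound uses the Bayesian benchmark, and we do not know whether a superconstant loss is necessary against the smaller one. Our mechanisms come from a dynamic program over an exponentially large state space, and we make no claim of computational efficiency. We have not optimized the constants.

\section{Preliminaries}

\paragraph{Notations}
We write $[m]=\{1,\dots,m\}$ and $z^+=\max\{z,0\}$. All distributions have finite support. We drop the bidder's index when it is clear.

\subsection{Multi Parameter Revenue Maximization}

There are $n$ bidders with quasilinear utilities. Bidder $i$ has a finite set $\Omega_i$ of outcomes, including a null outcome $\emptyset$. An \emph{environment} is a nonempty set $\mathcal X\subseteq\prod_i\Omega_i$ of feasible profiles that allows \emph{exclusion}: replacing any coordinate by $\emptyset$ preserves feasibility. We delete outcomes that occur in no feasible profile.

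A bidder's type is a vector $t=(t_1,\dots,t_m)$. Each parameter lies in a set with a distinguished element $0$. Let $t_S$ be $t$ with the parameters outside $S$ set to $0$, and let $t_{-j}=t_{[m]\setminus\{j\}}$.

\begin{definition}\label{def:val}
A valuation $v(t,\omega)\ge0$ is \emph{admissible} if $v(t,\emptyset)=v(t_\emptyset,\omega)=0$ and the following hold for all $t$ and $\omega$.
\begin{enumerate}
\item $v(t_S,\omega)\le v(t_T,\omega)$ whenever $S\subseteq T$.
\item $v(t_{S\cup T},\omega)\le v(t_S,\omega)+v(t_T,\omega)$.
\item $v(t_{\{j\}},\omega)=w_j(t_j)\,a_j(\omega)$ for some nonnegative functions $w_j$ and $a_j$.
\end{enumerate}
\end{definition}

All valuations in this paper are admissible. The basic example is a \emph{linear} valuation $v(t,\omega)=\sum_jt_ja_j(\omega)$, with $t_j\ge0$ and arbitrary $a_j\ge0$. If outcomes are bundles and $a_j$ indicates that a bundle contains a given set, this is the model of complements in \cite{EFFTW}. Values extend to lotteries over outcomes by taking expectations. We single out two settings.

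\begin{itemize}
\item \textbf{Matroid setting:} The sets $\Omega_i$ and the admissible valuations are arbitrary. A profile is feasible if and only if the bidders with non-null outcomes form an independent set of a given matroid.
\item \textbf{Subadditive setting} \cite{RW}\textbf{:} Bidders receive disjoint subsets of $m$ items. The value $v(t,T)$ is monotone and subadditive in $T$, and depends only on $(t_j)_{j\in T}$. It is admissible with $v(t_S,T)=v(t,S\cap T)$ and $w_j(t_j)=v(t,\{j\})$.
\end{itemize}

In a \emph{product prior}, all parameters of all bidders are independent. Let $\Opt(D)$ be the optimal revenue of a Bayesian incentive compatible (BIC), interim individually rational mechanism. The mechanisms we construct are dominant strategy incentive compatible (DSIC) and individually rational (IR) at every type profile, in expectation over their own coins.

A \emph{menu} is a finite set of lotteries with nonnegative prices, including $\emptyset$ at price $0$. The bidder gets an entry of maximum utility, and the mechanism breaks ties. The interim lotteries and payments of a BIC mechanism, together with the null entry, form a menu in which each type prefers her own entry. We call it the \emph{interim menu}. Its prices may be assumed nonnegative. Indeed, if the smallest is negative, we add a constant to all the bidder's payments to make it zero. Every type still has nonnegative utility, since she could take that entry.

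\subsection{Dominance and Robust Revenue}

We write $t\ge\hat t$ if $v(t,\omega)\ge v(\hat t,\omega)$ for all $\omega$ and $w_j(t_j)\ge w_j(\hat t_j)$ for all $j$. We write $D\succeq\Dh$ if each bidder's two types can be coupled so that $t\ge\hat t$. For linear valuations and product priors, coordinatewise first order dominance implies this. In the subadditive setting it is the notion of dominance used in \cite{RW,Yao18}.

\begin{definition}
The \emph{robust revenue} of a product prior $\Dh$ is
\[
\Rob(\Dh)=\sup_{M\text{ DSIC and IR}}\ \ \inf_{\text{product }D\succeq\Dh}\ \Rev(M,D).
\]
\end{definition}

A \emph{sequential mechanism} visits bidders $1,\dots,n$ in order. It offers each a menu that may depend on earlier reports and on its coins. It assigns her outcome irrevocably and maintains feasibility. Let $\Seq(\Dh)$ be the best revenue of such a mechanism on $\Dh$.

An \emph{online algorithm} also assigns outcomes irrevocably in this order. It sees each arriving type and has no incentive constraints. We define
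\[
\Onl(\Dh)=\sup_{\text{online algorithms}}\ \E_{\Dh}\Big[\sum_i\min_{j\in[m]}v_i\big((t_i)_{-j},\omega_i\big)\Big].
\]

\subsection{Three Known Results}

For an event $A$ in a finite product space, let $A\square A$ consist of the points $t$ for which some set $S$ of coordinates has the following property. Every point that agrees with $t$ on $S$ lies in $A$, and so does every point that agrees with $t$ outside $S$.

\begin{theorem}[van den Berg and Kesten \cite{BK}, Reimer \cite{Reimer}]\label{thm:bkr}
Under any product measure, $\Pr[A\square A]\le\Pr[A]^2$.
\end{theorem}

\begin{theorem}[Lee and Singla \cite{LS}]\label{thm:ocrs}
Let $q$ lie in the polytope of a matroid. Suppose that elements arrive in a known order, and that each element $i$ is active independently with probability $q_i$. Some online algorithm selects an independent set of active elements that contains each $i$ with probability at least $q_i/2$.
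\end{theorem}

\begin{theorem}[Correa and Cristi \cite{CC}]\label{thm:cc}
Suppose that bidders with independent, monotone, subadditive valuations arrive in a fixed order, and that their distributions are known. For every $\epsilon>0$, some online allocation of the items obtains a $1/(6+\epsilon)$ fraction of the expected optimal welfare.
\end{theorem}

\section{Main Results}

Table~\ref{tab} lists the results. In every statement $\Dh$ is a finitely supported product prior and valuations are admissible.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Setting}&\textbf{Worst-case $\Opt/\Rob$}&\textbf{Reference}\\\hline
Single parameter, matroid&$1$&\cite{DHP}\\\hline
One bidder&at most $30$&Theorem~\ref{thm:seq}\\\hline
Matroid setting&at most $60$&Theorem~\ref{thm:matroid}\\\hline
Subadditive setting&at most $4000$&Theorem~\ref{thm:sub}\\\hline
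All environments&$\Theta(\log n)$&Theorems~\ref{thm:log} and \ref{thm:lb}\\\hline
\end{tabular}
\caption{The cost of strong revenue monotonicity.}\label{tab}
\end{table}

\subsection{Sequential Mechanisms}

\begin{theorem}\label{thm:seq}
In every environment there is a sequential mechanism, depending on the prior only through $\Dh$, whose revenue on every product prior $D\succeq\Dh$ is at least
\[
\max\big\{\Seq(\Dh)/30,\ \Onl(\Dh)/4\big\}.
\]
\end{theorem}

Thus any approximation by a sequential mechanism implies approximate strong monotonicity. With one bidder, $\Seq=\Opt$.

\subsection{Matroid and Subadditive Settings}

\begin{theorem}\label{thm:matroid}
In the matroid setting, $\Rob(\Dh)\ge\Opt(\Dh)/60$.
\end{theorem}

\begin{theorem}\label{thm:sub}
In the subadditive setting, $\Rob(\Dh)\ge\Opt(\Dh)/4000$.
\end{theorem}

\subsection{General Environments}

\begin{theorem}\label{thm:log}
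In every environment, $\Rob(\Dh)\ge\Opt(\Dh)/\big(384(\log_2n+7)\big)$.
\end{theorem}

\begin{theorem}\label{thm:lb}
Let $K\ge4$ and $n\ge K2^K$ be integers. There is a combinatorial auction with $n$ bidders and linear valuations, monotone in the bundle, and there are product priors $D^*\succeq\Dh$, with the following property. If $M$ is BIC and interim IR for every product prior that dominates $\Dh$, then
\[
\Rev(M,D^*)\le\frac{64}{K}\,\Opt(\Dh).
\]
\end{theorem}

Every DSIC and IR mechanism meets this hypothesis. Taking $K=\lfloor\frac12\log_2n\rfloor$ shows that Theorem~\ref{thm:log} is tight up to a constant. The instance has exponentially many items and parameters.

\subsection{Organization of the Proofs}
Section~\ref{sec:seq} proves Theorem~\ref{thm:seq}. Section~\ref{sec:apps} derives Theorems~\ref{thm:matroid} and~\ref{thm:sub}, and Section~\ref{sec:general} treats general environments. The lower bound can be read on its own.

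\section{Proof of Strong Monotonicity for Sequential Mechanisms}\label{sec:seq}

\subsection{A Single Bidder with Costs}

Fix one bidder with product prior $\Dh$ and a set of available outcomes that contains $\emptyset$. Outcome $\omega$ costs the seller $c(\omega)\ge0$, with $c(\emptyset)=0$. Costs extend linearly to lotteries, and \emph{profit} means payment minus cost. Define
\[
u(t)=\max_\omega\big(v(t,\omega)-c(\omega)\big),\qquad
Z(t)=\max_{S\subseteq[m]}\min\big\{u(t_S),u(t_{[m]\setminus S})\big\}.
\]
The quantity $u(t_S)$ is nonnegative and nondecreasing in $S$, and it is zero for $S=\emptyset$.

The \emph{fee menu} with fee $r$ offers each outcome $\omega$ at price $r+c(\omega)$, and lets the bidder walk away for free. Its profit is $r$ if $u(t)\ge r$ and zero otherwise. Let
\[
F=\max_{r\ge0}\ r\cdot\Pr_{\Dh}[u(t)\ge r].
\]
Since $t\ge\hat t$ implies $u(t)\ge u(\hat t)$, the maximizing fee earns profit at least $F$ on every $D\succeq\Dh$.

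\begin{lemma}\label{lem:pivot}
We have $\E_{\Dh}[Z]\le2F$. Moreover, each type $t$ has an index $j$, its \emph{pivot}, such that every available lottery $x$ satisfies
\[
v(t_{-j},x)\le2Z(t)+2c(x).
\]
\end{lemma}

\begin{proof}
Let $A=\{u\ge r\}$. If $u(t_S)\ge r$, then every type that agrees with $t$ on $S$ lies in $A$. Hence $\{Z\ge r\}\subseteq A\square A$. Theorem~\ref{thm:bkr} gives
\[
\E[Z]\le\int_0^\infty\min\{1,F/r\}^2\,dr=2F.
\]

Let $j$ be the first index with $u(t_{[j]})>Z(t)$, or let $j=m$ if there is none. Then $u(t_{[j-1]})\le Z(t)$. By the definition of $Z$, also $u(t_{[m]\setminus[j]})\le Z(t)$. So each of these two partial types values $x$ at no more than $Z(t)+c(x)$. Subadditivity completes the proof.
\end{proof}

\begin{lemma}\label{lem:one}
Consider any menu, with any tie-breaking, whose expected payment and cost on $\Dh$ are $P$ and $C$. There is a distribution over menus whose expected profit on every product $D\succeq\Dh$ is at least $P/30-C$.
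\end{lemma}

\begin{proof}
Write $p(e)$, $c(e)$ and $v(t,e)$ for the price, cost and value of an entry $e$. Define new prices
\[
\pi(e)=p(e)/3+3c(e).
\]
Let $f$ be the entry that the partial type $t_{\{j\}}$ chooses at prices $2\pi$, with ties broken by a fixed order. Put $g_j(t_j)=\pi(f)$.

The function $g_j$ is nondecreasing in $w_j(t_j)$. To see this, suppose that weights $w<w'$ choose $f$ and $f'$. Adding their incentive constraints gives $a_j(f')\ge a_j(f)$. The constraint of $w$ then gives $\pi(f')\ge\pi(f)$. Consequently,
\begin{equation}\label{eq:G}
\E_D\big[\max_jg_j(t_j)\big]\ \ge\ G:=\E_{\Dh}\big[\max_jg_j(t_j)\big].
\end{equation}

\paragraph{Step 1: $G$ and $F$ cover the original revenue.}
Let $t$ have pivot $j$. Let $e$ be her choice at prices $p$, and let $f$ be the choice of $t_{\{j\}}$ at prices $2\pi$. By monotonicity and subadditivity,
\begin{align*}
v(t,e)-p(e)&\ge v(t_{\{j\}},f)-p(f),\\
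v(t_{\{j\}},f)-2\pi(f)&\ge v(t,e)-v(t_{-j},e)-2\pi(e).
\end{align*}
Add these inequalities and use $p-2\pi=p/3-6c$. With Lemma~\ref{lem:pivot}, we get
\[
g_j(t_j)\ge p(f)/3\ge p(e)/3-8c(e)-2Z(t).
\]
Taking expectations over $\Dh$,
\begin{equation}\label{eq:cover}
G+4F\ge P/3-8C.
\end{equation}

\paragraph{Step 2: A pointwise bound at prices $\pi$.}
Now let $t$ and $j$ be arbitrary. Let $e$ be the choice of $t$ at prices $\pi$, and let $f$ be the choice of $t_{\{j\}}$ at prices $2\pi$. Then
\begin{align*}
v(t_{\{j\}},e)+v(t_{-j},e)-\pi(e)&\ge v(t_{\{j\}},f)-\pi(f),\\
v(t_{\{j\}},f)-2\pi(f)&\ge v(t_{\{j\}},e)-2\pi(e).
\end{align*}
Adding them gives $\pi(f)\le\pi(e)+v(t_{-j},e)\le\pi(e)+c(e)+u(t_{-j})$. Let $Y(t)=\pi(e)-c(e)\ge0$ be the profit. Since $\pi\ge3c$, we have $\pi+c\le2(\pi-c)$. Therefore
\begin{equation}\label{eq:point}
2Y(t)\ge g_j(t_j)-u(t_{-j})\qquad\text{for every }j.
\end{equation}
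We also have $v(t_{\{j\}},f)\ge2\pi(f)$, so
\begin{equation}\label{eq:ug}
u(t_{\{j\}})\ge2\pi(f)-c(f)\ge g_j(t_j).
\end{equation}

\paragraph{Step 3: Hedging against $D$.}
Put $r=G/2$ and $\alpha=\Pr_D[u(t)<r]$. For $s\ge r$, consider the events
\[
E_j=\{g_j(t_j)>s\text{ and }u(t_{-j})<r\}.
\]
They are disjoint. Indeed, if $g_k(t_k)>s$ for some $k\ne j$, then $u(t_{-j})\ge u(t_{\{k\}})>r$ by \eqref{eq:ug}. Since $D$ is a product and $u(t_{-j})\le u(t)$, we have $\Pr_D[E_j]\ge\alpha\,\Pr_D[g_j>s]$. By \eqref{eq:point},
\[
\Pr_D[2Y>s-r]\ge\sum_j\Pr_D[E_j]\ge\alpha\,\Pr_D\big[\max_jg_j>s\big].
\]
Integrating over $s\ge r$ and using \eqref{eq:G} gives $\E_D[Y]\ge\alpha(G-r)/2=\alpha G/4$.

The fee menu with fee $r$ has profit $(1-\alpha)G/2$. Offer it with probability $1/3$, and offer the menu with prices $\pi$ otherwise. The expected profit is at least $G/6$, whatever $\alpha$ is.

Both $F$ and $G$ are determined by $\Dh$, so we can guarantee $\max\{F,G/6\}$. By \eqref{eq:cover},
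\[
\max\{F,G/6\}\ge(G+4F)/10\ge P/30-C.\qedhere
\]
\end{proof}

Define $\gamma(c)$ to be the larger of $F$ and the maximum of $P/30-C$ over all menus and tie-breaking rules. This maximum is attained, since it is a bounded linear program over the support of $\Dh$. We have shown that some distribution over menus has profit at least $\gamma(c)$ on every product $D\succeq\Dh$.

\subsection{Proof of Theorem~\ref{thm:seq}}

A \emph{history} for bidder $i$ is a tuple $h=(\omega_1,\dots,\omega_{i-1})$ that is feasible when padded with null outcomes. An outcome $\omega$ is available at $h$ if $(h,\omega)$ is a history. Write $h'\ge h$ if $h$ arises from $h'$ by excluding some bidders.

Let $\Phi_{n+1}=0$. For $i=n,\dots,1$, define
\begin{align*}
c_{i,h}(\omega)&=\Phi_{i+1}(h,\emptyset)-\Phi_{i+1}(h,\omega),\\
\Phi_i(h)&=\max_{h'\ge h}\big\{\Phi_{i+1}(h',\emptyset)+\gamma_i(c_{i,h'})\big\}.
\end{align*}
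Here $\gamma_i(c_{i,h'})$ uses $\Dh_i$ and the outcomes available at $h'$. Each $\Phi_i$ is nonincreasing in the history by construction, so all costs are nonnegative.

\paragraph{Algorithm.}
The mechanism keeps a recorded history $h$, initially empty. For each bidder $i$ it does the following.
\begin{enumerate}
\item Replace $h$ by a maximizer $h'$ in the definition of $\Phi_i(h)$.
\item Offer a random menu that guarantees profit $\gamma_i(c_{i,h'})$ for the costs $c_{i,h'}$.
\item Give the bidder her realized outcome $\omega$, and record $(h',\omega)$.
\end{enumerate}
The actual allocation arises from the recorded one by exclusion, so it is feasible. A bidder's menu does not depend on her report, so the mechanism is DSIC and IR.

\paragraph{Analysis.}
Let $D\succeq\Dh$ be a product prior, and condition on everything before bidder $i$. If $p_i$ is her payment, then
\begin{equation}\label{eq:step}
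\E_D\big[p_i+\Phi_{i+1}(h',\omega)\big]=\Phi_{i+1}(h',\emptyset)+\E_D\big[p_i-c_{i,h'}(\omega)\big]\ge\Phi_i(h).
\end{equation}
These inequalities telescope, so the revenue is at least $\Phi_1$.

To bound $\Phi_1$, run any sequential mechanism on $\Dh$. Condition on its past and on the menu it offers to bidder $i$, and let $h$ be its history. By the definition of $\gamma_i$,
\[
\Phi_i(h)\ge\Phi_{i+1}(h,\emptyset)+\E\big[p_i/30-c_{i,h}(\omega)\big]=\E\big[p_i/30+\Phi_{i+1}(h,\omega)\big].
\]
Telescoping gives $\Phi_1\ge\Seq(\Dh)/30$.

Next run any online algorithm on $\Dh$, and let $y_i=\min_jv_i((t_i)_{-j},\omega_i)$. Conditioned on the past, Lemma~\ref{lem:pivot} gives $\E[y_i]\le4F+2\E[c_{i,h}(\omega_i)]$. Hence
\[
\gamma_i(c_{i,h})\ge F\ge\E\big[y_i/4-c_{i,h}(\omega_i)\big].
\]
The same telescoping gives $\Phi_1\ge\Onl(\Dh)/4$.\qed

\section{Matroid and Subadditive Settings}\label{sec:apps}

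All benchmarks and probabilities in this section refer to $\Dh$.

\subsection{Proof of Theorem~\ref{thm:matroid}}

The following is the standard rounding of an ex ante relaxation.

\begin{lemma}\label{lem:exante}
Suppose that a profile is feasible whenever its served bidders are independent in some fixed matroid. Suppose that each bidder $i$ has a menu under which she pays $P_i$ in expectation and gets a non-null outcome with probability $q_i$. If $q$ lies in the matroid polytope, then $\Seq\ge\frac12\sum_iP_i$.
\end{lemma}

\begin{proof}
Bidders with $q_i=0$ pay nothing, and we ignore them. Run the algorithm of Theorem~\ref{thm:ocrs} with its coins drawn in advance. If it would select $i$ when active, offer her the menu, and declare her active if her outcome is non-null. Otherwise offer nothing, and declare her active with probability $q_i$ using a fresh coin.

The activations are independent and have the right probabilities. So bidder $i$ is offered her menu with probability at least $1/2$, independently of her type.
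\end{proof}

Apply the lemma to the interim menus of an optimal mechanism. Their vector $q$ is an average of indicator vectors of independent sets. Thus $\Seq\ge\Opt/2$, and Theorem~\ref{thm:seq} finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:sub}}

We bound $\Opt$ in terms of $\Seq$ and $\Onl$. The decomposition follows the pattern of Cai and Zhao \cite{CZ}, and we prove the version that we need.

Let $w_{ij}=v_i(t_i,\{j\})$. A \emph{fractional matching} is a nonnegative matrix whose row and column sums are at most $1$. Let $\Sing$ be the supremum of $\sum_{i,j}p_{ij}q_{ij}$ over prices $p_{ij}\ge0$ and fractional matchings $q$ with $q_{ij}\le\Pr[w_{ij}\ge p_{ij}]$.

\begin{lemma}[cf.\ \cite{CHMS}]\label{lem:single}
$\Sing\le\frac{27}{4}\Seq$.
\end{lemma}

\begin{proof}
Mark each pair $(i,j)$ with $q_{ij}>0$ independently, with probability $q_{ij}/(3\Pr[w_{ij}\ge p_{ij}])$. Let bidder $i$ buy at most one unsold item $j$ among her marked pairs, at price $p_{ij}$.

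Call a pair \emph{live} if it is marked and $w_{ij}\ge p_{ij}$. Pairs are live independently with probabilities $q_{ij}/3$, and only live pairs trade. With ties broken towards buying, a live pair trades whenever no other pair in its row or column is live. So $(i,j)$ trades with probability at least $(q_{ij}/3)(2/3)^2$.
\end{proof}

\begin{lemma}\label{lem:dual}
There are $\mu_i,\lambda_j\ge0$ such that, with $\theta_{ij}=\mu_i+\lambda_j$, the numbers $\Pr[w_{ij}>\theta_{ij}]$ form a fractional matching and
\[
\sum_i\mu_i+\sum_j\lambda_j\le\Sing.
\]
\end{lemma}

\begin{proof}
Maximize $\sum_{i,j,s}s\,y_{ijs}$ over $0\le y_{ijs}\le\Pr[w_{ij}=s]$, subject to $q_{ij}=\sum_sy_{ijs}$ being a fractional matching. Let $\mu_i$ and $\lambda_j$ be optimal dual variables for the row and column constraints.

By complementary slackness, $y_{ijs}$ is at its upper bound for $s>\theta_{ij}$ and is zero for $s<\theta_{ij}$. Thus $\Pr[w_{ij}>\theta_{ij}]\le q_{ij}\le\Pr[w_{ij}\ge\theta_{ij}]$. Complementary slackness also gives $\sum_i\mu_i+\sum_j\lambda_j=\sum_{i,j}\theta_{ij}q_{ij}$, which is at most $\Sing$.
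\end{proof}

Let $\Pi_{ij}=\max_{s>\theta_{ij}}s\cdot\Pr[w_{ij}\ge s]$. Lemma~\ref{lem:dual} implies $\sum_{i,j}\Pi_{ij}\le\Sing$. Let $C_i=\{j:w_{ij}\le\theta_{ij}\}$ be the \emph{core} of bidder $i$, and call the other items her \emph{tail}. Let $\Core$ be the expected optimal welfare for the valuations $T\mapsto v_i(t_i,T\cap C_i)$.

\begin{lemma}\label{lem:decomp}
$\Opt\le6\,\Sing+2\,\Core$.
\end{lemma}

\begin{proof}
Fix bidder $i$ and her interim menu in an optimal mechanism. Let $x_j(e)$ be the probability that entry $e$ contains item $j$.

For each $j$, form a single item menu in which $e$ gives the item with probability $x_j(e)$, at price $p(e)/2+\lambda_jx_j(e)$. If a buyer with value $w$ chooses $f$ from this menu, put $h_j(w)=p(f)/2$. Ties are broken towards the larger allocation.

Let $e$ be the entry of type $t$ in the interim menu, and let $f$ be the choice of $w_{ij}$ in the single item menu. Then
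\begin{align*}
w_{ij}x_j(e)+v(t_{-j},e)-p(e)&\ge w_{ij}x_j(f)-p(f),\\
(w_{ij}-\lambda_j)x_j(f)-p(f)/2&\ge(w_{ij}-\lambda_j)x_j(e)-p(e)/2.
\end{align*}
Adding them gives $p(e)/2\le h_j(w_{ij})+\lambda_jx_j(e)+v(t_{-j},e)$. Apply this to an item $J$ of largest value in her tail, or to any item if the tail is empty. By subadditivity,
\begin{equation}\label{eq:decomp}
\frac{p(e)}2\le\mu_i+\sum_j\lambda_jx_j(e)+\sum_j\big(h_j(w_{ij})-\mu_i\big)^+ +\sum_{j\notin C_i,\,j\ne J}w_{ij}+v(t_{C_i},e).
\end{equation}

Take expectations and sum over bidders. Each item is allocated at most once, so the first two terms contribute at most $\sum_i\mu_i+\sum_j\lambda_j\le\Sing$. The last term contributes at most $\Core$.

For the third term, the allocation in the single item menu is a nondecreasing step function of $w\ge0$. Let $\Delta(s)$ be its jump at $s$, with $\Delta(0)$ its value at $0$. The jumps sum to at most $1$, and the payment is $\sum_{s\le w}s\,\Delta(s)$. Hence
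\[
h_j(w)-\mu_i\le\sum_{s\le w}(s-\theta_{ij})\Delta(s)\le\sum_{\theta_{ij}<s\le w}s\,\Delta(s).
\]
At $w=w_{ij}$ the right side is nonnegative and has expectation at most $\Pi_{ij}$. So the third term contributes at most $\Sing$.

In the fourth term, a tail item $j$ counts only if another tail item $k$ has $w_{ik}\ge w_{ij}$. For every $s$ we have $s\cdot\Pr[w_{ik}>\theta_{ik},\,w_{ik}\ge s]\le\Pi_{ik}$. By independence and a union bound, this term has expectation at most
\[
\sum_j\Pr[w_{ij}>\theta_{ij}]\sum_k\Pi_{ik}\le\sum_k\Pi_{ik}.
\]
It therefore contributes at most $\Sing$ as well.
\end{proof}

\begin{lemma}\label{lem:core}
$\Core\le6\,\Onl+6\,\Sing$.
\end{lemma}

\begin{proof}
The valuations defining $\Core$ are independent, monotone and subadditive. Let $T_i$ be the bundles allocated by the algorithm of Theorem~\ref{thm:cc}. We may assume $T_i\subseteq C_i$. Removing one item from $T_i$ lowers its value by at most $\mu_i+\sum_{j\in T_i}\lambda_j$. The bundles are disjoint, so these losses total at most $\Sing$. Thus $\Onl\ge\Core/(6+\epsilon)-\Sing$ for every $\epsilon>0$.
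\end{proof}

Lemmas~\ref{lem:single}, \ref{lem:decomp} and~\ref{lem:core}, together with Theorem~\ref{thm:seq}, give
\[
\Opt\le18\,\Sing+12\,\Onl\le\tfrac{243}{2}\,\Seq+12\,\Onl\le3693\,\Rob.
\]
This proves Theorem~\ref{thm:sub}.\qed

\section{General Environments}\label{sec:general}

\subsection{Upper Bound: Proof of Theorem~\ref{thm:log}}

Let $P=\Opt(\Dh)>0$, and let $W$ be the optimal welfare at the realized types.

\begin{lemma}\label{lem:dich}
Either $\Seq(\Dh)\ge P/8$ or $\Pr_{\Dh}[W\ge P/4]\ge1/12$.
\end{lemma}

\begin{proof}
Call a type \emph{high} if it values some outcome at $P$ or more. Let $\eta$ be the expected number of high bidders. If $\eta>1/4$, then $\Pr[W\ge P]\ge1-e^{-1/4}>1/12$. So assume $\eta\le1/4$, and consider the interim menus of an optimal mechanism.

Suppose that entries with price at least $P$ bring in at least $P/4$. Delete all other entries except the null one. Only high types can afford what remains, and types whose entries survive keep them. Lemma~\ref{lem:exante}, for the matroid that serves at most one bidder, gives $\Seq\ge P/8$.

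Otherwise high types pay at most $P/4+\eta P\le P/2$ in total. Let $W'$ be the optimal welfare of the bidders who are not high. Individual rationality gives $\E[W']\ge P/2$.

Removing bidder $i$ lowers $W'$ by a nonnegative amount that is at most her value in the optimum. These values are below $P$ and sum to $W'$. The Efron--Stein inequality therefore gives $\mathrm{Var}(W')\le P\,\E[W']$. By the Paley--Zygmund inequality,
\[
\Pr\big[W'\ge\E[W']/2\big]\ge\frac14\cdot\frac{\E[W']}{\E[W']+P}\ge\frac1{12}.\qedhere
\]
\end{proof}

In the first case of the lemma, Theorem~\ref{thm:seq} gives $\Rob\ge P/240$. In the second case, coupling shows that $\Pr_D[W\ge P/4]\ge1/12$ for every product $D\succeq\Dh$. We then use the following mechanism.

Let $L=\lceil\log_2(16n)\rceil$, and draw $r$ uniformly from $\{0\}\cup\{2^{-\ell}P:0\le\ell\le L\}$. Compute the VCG outcome and payments, and let $u_i\ge0$ be the resulting utilities. A bidder with $u_i\ge r$ keeps her outcome and pays $r$ on top of her VCG payment. The others are excluded and pay nothing. No report gives a bidder more than $(u_i-r)^+$, so the mechanism is DSIC and IR.

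Suppose that $W\ge P/4$. If the VCG payments total at least $P/8$, then $r=0$ earns that much. Otherwise $\sum_iu_i\ge P/8$, and the bidders with $u_i\ge2^{-L}P$ contribute at least $P/16$ to this sum. Each of them pays at least $\min\{u_i,P\}/2$ for some choice of $r$. In either case the revenues from the $L+2$ choices sum to at least $P/32$.

The expected revenue is thus at least $P/(384(L+2))$, and $L+2\le\log_2n+7$.\qed

\subsection{Lower Bound: Proof of Theorem~\ref{thm:lb}}

\subsubsection{The Instance}

\paragraph{Items.}
Let $H=(\mathbb Z/2n\mathbb Z)^n$. A \emph{tag} is a pair $(r,z)\in[K]\times H$. A \emph{configuration} $o$ gives a tag to every bidder. There is one item for each unordered pair $\{(i,o),(i',o')\}$ with $i\ne i'$ and $o\ne o'$. Let $B_{i,o}$ be the set of items that contain $(i,o)$.

The bundles $B_{i,o}$ of one bidder are nonempty and pairwise disjoint. For $i\ne i'$, the bundles $B_{i,o}$ and $B_{i',o'}$ are disjoint exactly when $o=o'$. So bidders who hold complete bundles must agree on the configuration.

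\paragraph{Valuations.}
A \emph{label} of level $k\in[K]$ is a tuple $\tau=(k,z,\kappa^1,\dots,\kappa^{k-1})$, where $z$ and the \emph{keys} $\kappa^r$ lie in $H$. Suppose that $o$ gives each bidder $b$ the tag $(r^b,z^b)$. For bidder $i$, we say that
\begin{itemize}
\item $o$ \emph{matches} $\tau$ if $(r^i,z^i)=(k,z)$;
\item $o$ \emph{unlocks} $\tau$ if $r^i<k$ and $z^i_b+z^b_i=\kappa^{r^i}_b$ for some $b\ne i$.
\end{itemize}
Let $a_{i\tau}(S)=1$ if $S\supseteq B_{i,o}$ for some $o$ that matches or unlocks $\tau$, and let $a_{i\tau}(S)=0$ otherwise. For each label $\tau$ of level $k$, the bidder has a parameter $t_\tau\in\{0,2^k\}$. Her value for $S$ is $\sum_\tau t_\tau a_{i\tau}(S)$.

\paragraph{Priors.}
Put $\rho_k=2^{-k}/K$. There are $|H|^k$ labels of level $k$. Under $\Dh$, each of their parameters is nonzero independently with probability $\rho_k/|H|^k$. Let $D^*$ be the law of the coordinatewise maximum of two independent draws from $\Dh$. It is a product prior that dominates $\Dh$.

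A type is \emph{pure} if exactly one parameter is nonzero, and we then identify it with that label. Under either prior, a bidder has at most $2/K\le1/2$ nonzero parameters in expectation. Hence she is pure of level $k$ with probability between $\rho_k/2$ and $2\rho_k$. Conditioned on this event, her label is uniform within the level.

\subsubsection{The Optimal Revenue}

\begin{lemma}\label{lem:optlb}
$\Opt(\Dh)\ge n/4$.
\end{lemma}

\begin{proof}
Each bidder may buy any tag $(r,z)$ at price $2^{r-1}$, or decline. A bidder who declines is assigned a uniformly random tag. If $o$ is the resulting configuration, each buyer $i$ receives $B_{i,o}$, and the others receive nothing.

Suppose that the vectors in the other bidders' tags are independent and uniform. Then any tag of level $r$ unlocks any given label of higher level with probability
\[
\beta=1-\big(1-\tfrac1{2n}\big)^{n-1}<\tfrac12.
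\]
Let the mechanism choose a best response to this belief for each reported type, breaking ties uniformly at random.

Adding a fixed element of $H$ to the component $z$ of every label preserves $\Dh_i$. It also translates the best responses by that element. So the vector in each bidder's tag is indeed uniform, and these vectors are independent. The belief is correct, and the mechanism is BIC and interim IR.

A pure type of level $k$ gets utility $2^{k-1}$ from her matching tag. A tag of lower level gives less than $\beta2^k<2^{k-1}$, and no other tag has value to her. So she pays $2^{k-1}$. The revenue is at least $n\sum_k(\rho_k/2)2^{k-1}=n/4$.
\end{proof}

\subsubsection{The Revenue of a Robust Mechanism}

Let $M$ be as in Theorem~\ref{thm:lb}, and run it on $D^*$. Adding a constant to each bidder's payments if necessary, we may assume that her interim payments under $D^*$ are nonnegative. This preserves interim IR under $D^*$ and BIC under every prior, and it can only raise revenue.

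Call a pure bidder \emph{matched} if she receives a complete bundle whose configuration matches her label. Let $N_k$ be the number of matched bidders of level $k$. Condition on bidder $i$ being pure of level $k$. Let $2^kp_{ik}$ be her expected payment and $2^kU_{ik}$ her expected utility, and let
\[
\ell_{ik}=\E\big[\mathbf 1\{i\text{ is matched}\}\,2^{1-N_k}\ \big|\ i\text{ is pure of level }k\big].
\]
Note that $p_{ik}+U_{ik}$ is the probability that she receives positive value.

\begin{lemma}\label{lem:rent}
For $k<K$, we have $U_{i,k+1}\ge U_{ik}+p_{ik}/2-\ell_{ik}$.
\end{lemma}

\begin{proof}
For each $b\ne i$, write $t_b=\max\{s_b,s'_b\}$, where $s_b$ and $s'_b$ are independent draws from $\Dh_b$. Conditioned on $s=(s_b)_{b\ne i}$, the types follow a product prior that dominates $\Dh$. Since $M$ is BIC for this prior, bidder $i$ cannot gain from a deviation that depends on $s$.

Let her true type be a uniform label $(k+1,z,\kappa^1,\dots,\kappa^k)$. Consider the report $\tau'=(k,z',\kappa^1,\dots,\kappa^{k-1})$, defined as follows. If $s_b$ is pure of level $k$ with vector $z^b$, she sets $z'_b=\kappa^k_b-z^b_i$. In all other coordinates she sets $z'_b=\kappa^k_b$.

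The key $\kappa^k$ is uniform and independent of everything else. So $\tau'$ is a uniform label of level $k$, independent of $s$ and of the other bidders' types. Her expected payment is therefore $2^kp_{ik}$, and her bundle has positive value to $\tau'$ with probability $p_{ik}+U_{ik}$.

Any configuration that unlocks $\tau'$ also unlocks her true label. Suppose instead that she is matched as $\tau'$. Every other matched bidder $b$ of level $k$ holds a bundle for the same configuration. If $s_b=t_b$ for one of them, then $z'_b+z^b_i=\kappa^k_b$, so this configuration unlocks her true label.

Condition on all reports and on the coins of $M$. For pure bidders $b$, the events $s_b=t_b$ are independent. Each has probability at least $1/2$, by the symmetry between $s_b$ and $s'_b$. Thus all $N_k-1$ of them fail with probability at most $2^{1-N_k}$.

Her true label therefore has positive value with probability at least $p_{ik}+U_{ik}-\ell_{ik}$. Incentive compatibility gives
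\[
2^{k+1}U_{i,k+1}\ge2^{k+1}(p_{ik}+U_{ik}-\ell_{ik})-2^kp_{ik}.\qedhere
\]
\end{proof}

Sum Lemma~\ref{lem:rent} over $k<K$. Since $U_{i1}\ge0$ and $p_{iK}+U_{iK}\le1$, we get
\[
\sum_{k\le K}p_{ik}\le2+2\sum_{k<K}\ell_{ik}.
\]
Let $\sigma_k$ be the probability under $D^*$ that a bidder is pure of level $k$. Then
\[
\sigma_k\sum_i\ell_{ik}=\E\big[N_k2^{1-N_k}\big]\le1.
\]
Since $\sigma_k\ge\rho_k/2$, this gives $\sum_{k<K}\sum_i\ell_{ik}\le2K2^K\le2n$. Since $\sigma_k2^k\le2/K$, the revenue from pure types is at most
\[
\frac2K\sum_{i,k}p_{ik}\le\frac2K(2n+4n)=\frac{12n}K.
\]

Any other type pays at most $\sum_\tau t_\tau$ in the interim. We have $\sum_\tau\E[t_\tau]\le2$. Given that one parameter is nonzero, another is nonzero with probability at most $2/K$. So these types contribute at most $4/K$ per bidder.

Altogether $\Rev(M,D^*)\le16n/K$. With Lemma~\ref{lem:optlb}, this proves Theorem~\ref{thm:lb}.\qed

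\section{Extensions}\label{sec:ext}

\paragraph{Correlated Bidders.}
Inequality \eqref{eq:step} uses only the law of bidder $i$'s type conditioned on the earlier bidders' types. Hence the mechanisms of Theorems~\ref{thm:seq}, \ref{thm:matroid} and~\ref{thm:sub} keep their guarantees whenever each such law is a mixture of product distributions that dominate $\Dh_i$. For example, bidders may have arbitrarily correlated signals that the seller never observes. It suffices that the types, given the signals, follow a product prior dominating $\Dh$.

\paragraph{The Mechanism Must Be Redesigned.}
Consider one unit-demand bidder and $m$ items. Under $\Dh$, item $j$ is independently worth $4^j$ with probability $4^{-j}$, and is worthless otherwise. Price item $j$ at $4^j$, and break ties in the seller's favor. This extracts the full expected welfare, which is at least $2m/3$, so it is optimal.

Now raise the value of item $1$ to $5$ with certainty. The bidder always buys item $1$, and the revenue falls to $4$.

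\paragraph{Independence Within a Bidder Is Needed.}
In the same example, replace each of the $m$ values by their maximum. The resulting correlated prior dominates $\Dh$. The bidder now has a single parameter, which is at least $4^j$ with probability at most $\frac43\cdot4^{-j}$. No mechanism earns more than $4/3$, even if it knows this prior.

\end{document}
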